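\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\tr}{tr}

\title{A note on diffusion limits for Thompson sampling with a fixed prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

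\maketitle

\begin{abstract}
When reward gaps are of order $n^{-1/2}$, with $n$ the horizon, Thompson sampling is commonly described by a stochastic differential equation. The available justifications let the prior concentrate with $n$ or add a phase of forced exploration, because with a fixed prior the equation starts at a singularity of its coefficients. We prove that the singular equation has a unique weak solution, and that the unmodified algorithm converges to it whatever the prior. This holds for every linear contextual bandit with finitely many feature vectors, for Beta--Bernoulli and logistic Thompson sampling, and for large classes of continuous action sets and contexts.
\end{abstract}

\allowdisplaybreaks

\section{Introduction}\label{intro}

\emph{Thompson sampling} \cite{Thompson} chooses among actions by drawing a parameter from the posterior and behaving as if the draw were true. It is a standard tool for adaptive experiments \cite{Tutorial}, and its regret has been analysed from many angles, \cite{AG}, \cite{AL}, \cite{RVR}, \cite{HB}, \cite{AJP}.

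Its most common setting is the linear contextual bandit. At round $k+1$ the learner is offered a nonempty compact subset $\cA_{k+1}$ of the unit ball of $\R^d$. These sets are independent copies of a random set $\cA$. For $\theta\in\R^d$ put
\begin{align*}
J_{\cA}(\theta):=\max_{a\in\cA}\langle a,\theta\rangle,
\end{align*}
and let $a(\cA,\theta)$ be the lexicographically first maximizer. The learner draws $\theta_k$ independently of $\cA_{k+1}$, plays $a_{k+1}=a(\cA_{k+1},\theta_k)$, receives a reward $y_{k+1}$, and updates
\begin{align}\label{update}
\sV_{k+1}=\sV_k+a_{k+1}a_{k+1}^T,\qquad \sS_{k+1}=\sS_k+a_{k+1}y_{k+1}.
\end{align}
The \emph{Gaussian sampler} with parameter $\rho>0$ draws
\begin{align}\label{gauss}
\theta_k\sim N\left(\sV_k^{-1}\sS_k,\ \rho^2\sV_k^{-1}\right),
\end{align}
so that $(\sV_0,\sS_0)$ encodes the prior. The $d$-armed bandit is the case $\cA=\{e_1,\dots,e_d\}$.

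Kuang and Wager \cite{KW} and Fan and Glynn \cite{FG} showed that Thompson sampling converges to a stochastic differential equation (SDE) when the gaps are of order $n^{-1/2}$. This is the scale at which the best action cannot be identified with certainty in $n$ rounds. To obtain a unique limit they take the prior variance of order $1/n$ or, in \cite{FG}, spend a positive fraction of the horizon on forced exploration. As Kalvit and Zeevi \cite{KZ} observe, the algorithms with good regret guarantees use a \emph{fixed} prior. In that case compactness gives limits along subsequences, but does not say whether they agree or whether they remember the prior. For a single unknown arm, \cite[Appendix D]{KW} constructs a solution by letting the prior precision tend to zero in the SDE.

The closest result is due to Han \cite{Han}. For the $d$-armed bandit with fixed means, he proves that the terminal pull frequencies of exactly tied optimal arms converge to the unique invariant law of an SDE in logarithmic time. His theorem does not address nonzero small gaps, correlated arms, contexts, or convergence of paths. Limit laws for Beta--Bernoulli bandits are also studied in \cite{BB}, and the small-gap allocation of the optimistic algorithm LinUCB in \cite{LTX}.

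In this note we prove that the fixed-prior diffusion limit exists, is unique, and does not depend on the prior. We follow the route that Lanconelli and Lauria \cite{LL} took for stochastic gradient descent. The recursion is read as a chain with small time step and noise of fixed strength, and the method of Stroock and Varadhan \cite{SV} (see also \cite{Nelson}) produces the Brownian motion from two conditional moments. In \cite{LL} the remaining hypothesis, weak uniqueness, follows from Lipschitz continuity. Here it is the main difficulty. We prove that the process leaves the singularity at linear speed in every direction, and then that it forgets how it left. For the second step we borrow from \cite{Han} the use of logarithmic time, H\"ormander's theorem and the support theorem, whose hypotheses we verify for arbitrary action sets.

\section{Heuristic derivation of the limit equation and statement of the main results}

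We write $\lambda(W)$ for the smallest eigenvalue of a symmetric matrix $W$, and $\|x\|_W^2:=x^TWx$. The information available after round $k$ is $\cF_k$, and
\begin{align*}
Z_k:=\|\sS_k\|_{\sV_k^{-1}}.
\end{align*}
The small parameter is $\eta$, the reciprocal of the horizon. We impose three standing conditions.

\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} \emph{Small gaps.} There are $h\in\R^d$ and a measurable function $\sigma$, with $0<\sigma_-\le\sigma(\cdot)\le R$, such that the following holds. Conditionally on $\cF_k$, $\theta_k$, $\cA_{k+1}$ and $a_{k+1}=a$, the reward has mean and variance
\begin{align*}
\bar y_{k+1}=\sqrt{\eta}\,(\langle a,h\rangle+o(1))\qquad\mbox{and}\qquad\sigma^2(a)+o(1),
\end{align*}
and $y_{k+1}-\bar y_{k+1}$ is $R$-sub-Gaussian. The terms $o(1)$ vanish uniformly as $\eta\to0$.
\item\label{H2} \emph{The features span $\R^d$.} For every $u\ne0$ we have $\PP(\max_{a\in\cA}|\langle a,u\rangle|>0)>0$.
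\item\label{H3} \emph{Diffuse prior.} The pair $(\sV_0,\sS_0)$ is deterministic, $\lambda(\sV_0)\ge\lambda_0>0$, $\eta\sV_0\to0$, and $Z_0$ stays bounded. This holds whenever $\sV_0\succ0$ and $\sS_0$ do not depend on $\eta$.
\end{enumerate}

Two steps lead from \eqref{update} to a candidate limit.

\begin{itemize}
\item We rescale, setting for $t\in[k\eta,(k+1)\eta[$
\begin{align}\label{rescaled}
X^{(\eta)}_t=\left(V_t^{(\eta)},S_t^{(\eta)}\right):=\left(\eta\sV_k,\sqrt\eta\,\sS_k\right).
\end{align}
This process takes values in the open set $\cO:=\{(V,S):V\succ0,\ S\in\R^d\}$. For $(V,S)\in\cO$, let $\E_{V,S}$ denote expectation when
\begin{align*}
a=a\left(\cA,\,V^{-1}S+\rho V^{-1/2}\xi\right)
\end{align*}
and $\xi$ is a standard Gaussian vector independent of $\cA$. Put
\begin{align*}
A(V,S):=\E_{V,S}[aa^T],\qquad \Sigma(V,S):=\E_{V,S}[\sigma^2(a)aa^T].
\end{align*}
The action depends only on the direction of the sample. Hence $\E_{V,S}$ is invariant under
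\begin{align}\label{scaling}
(V,S)\mapsto(cV,\sqrt c\,S),\qquad c>0 .
\end{align}
\item Under \eqref{gauss}, one step of $S^{(\eta)}$ is then, to leading order, $\eta Ah$ plus $\sqrt\eta$ times a centred vector with covariance $\Sigma$. This is the form of recursion considered in \cite{LL}. Replacing the centred term by a Brownian increment suggests
\begin{align}\label{SDE}
\begin{cases}
dV_t=A(V_t,S_t)\,dt,\\
dS_t=A(V_t,S_t)h\,dt+\Sigma(V_t,S_t)^{1/2}dB_t,\\
V_0=0,\quad S_0=0.
\end{cases}
\end{align}
\end{itemize}

By a \emph{solution} of \eqref{SDE} we mean a continuous weak solution with $V_t\succ0$ for all $t>0$, so that the coefficients are defined. By \eqref{scaling}, the coefficients take all of their values in every neighbourhood of the starting point. Moreover, an action whose first rewards were unlucky is played at an exponentially small rate. It is therefore not evident that a solution exists, or that there is only one.

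To include posteriors that are not Gaussian, we call a sampler \emph{regular} with parameter $\rho$ if the conditional density $q_k$ of $\sV_k^{1/2}\theta_k$ given $\cF_k$ has the following two properties.

\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} There are constants $r,\kappa>0$ such that $q_k(x)\ge\exp(-\kappa(1+Z_k^4))$ for $|x|\le r$.
\item\label{R2} For every compact $\cC\subset\cO$, the $L^1$ distance between $q_k$ and the density of $N(\sV_k^{-1/2}\sS_k,\rho^2I)$ tends to zero with $\eta$, uniformly over $k$ and over the event $\{X^{(\eta)}_{k\eta}\in\cC\}$.
\end{enumerate}

The Gaussian sampler is regular. We can now state the main result.

\begin{theorem}\label{main}
Assume \ref{H1}--\ref{H3} and one of the following:
\begin{enumerate}[label=(\alph*)]
\item $\cA$ is almost surely contained in a fixed finite set, and the sampler is regular;
\item the sampler is Gaussian, and $\PP(J_\cA(u)\ne0)>0$ for every $u\neq0$;
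\item the sampler is Gaussian, and $2\rho^2>(d-1)R^2$.
\end{enumerate}
Then \eqref{SDE} has a solution, which is unique in law, and $X^{(\eta)}$ converges to it in distribution as $\eta\to0$, for the topology of locally uniform convergence. The same is true if the first $k_0=o(1/\eta)$ actions are chosen from the action sets by any other adapted rule.
\end{theorem}

\begin{remark}
Case (a) contains all bandits with finitely many arms and contexts, for every $\rho>0$. Case (b) contains, again for every $\rho>0$, fixed action sets whose convex hull is a neighbourhood of the origin, and sets of finitely many random features, each of which has a density. Case (c) puts no further condition on $\cA$.

The theorem does not cover every action set when $\rho$ is small. For example, continuous covariates combined with a separate intercept for each arm require (c). We do not claim pathwise uniqueness.
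\end{remark}

Case (a) applies to the usual exact posteriors.

\begin{proposition}\label{exact}
The following samplers are regular with $\rho=\sigma$, and their rewards satisfy \ref{H1} with a constant $\sigma$.
\begin{enumerate}
\item \emph{Beta--Bernoulli.} Arm $i$ has success probability $p+\sqrt\eta\,h_i$, with $0<p<1$, and the arms have fixed independent Beta priors. We subtract $p$ from rewards and samples, and $\sigma^2=p(1-p)$.
\item \emph{Generalized linear models.} Let $\psi$ be the log-moment generating function of a centred law with variance $\sigma^2>0$, and assume that $\psi''$ is bounded. The reward of $a$ follows this law exponentially tilted by $\langle a,\vartheta\rangle$, and the true parameter is $\vartheta=\sqrt\eta\,h/\sigma^2$. The prior has a fixed density $\pi(\vartheta)\le Ce^{-c|\vartheta|^2}$ that is continuous and positive at $0$. We take $\theta_k$ to be $\sigma^2$ times a posterior draw. Logistic bandits are an example.
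\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main} the following hold.
\begin{enumerate}
\item Let $\eta=1/n$. For every bounded measurable $\varphi$,
\begin{align*}
\frac1n\sum_{k=1}^{n}\varphi(\cA_k,a_k)\ \Longrightarrow\ \int_0^1\E_{V_t,S_t}[\varphi(\cA,a)]\,dt .
\end{align*}
In particular, pull frequencies and the regret divided by $\sqrt n$ have limit laws that do not depend on the prior.
\item The limit $V_1$ of $\sV_n/n$ is deterministic if and only if
\begin{align*}
\bar A(\theta):=\E\left[a(\cA,\theta)a(\cA,\theta)^T\right]
\end{align*}
is constant almost everywhere. Otherwise $V_1$ has a density on an affine space of positive dimension.
\item The solution of the equations in \eqref{SDE} started at $(cI,0)$ converges in distribution, as $c\downarrow0$, to the solution started at the origin.
\end{enumerate}
\end{corollary}

The last item extends, in distribution, the one-armed construction of \cite{KW}. With finitely many features, the gaps need not all be small.

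\begin{theorem}\label{local}
Let $\cA$ be contained in a fixed finite set, and use the Gaussian sampler with a fixed prior. Let $\theta_*\in\R^d$ be arbitrary, and assume that $y_k-\langle a_k,\theta_*\rangle$ satisfies \ref{H1}. Let $\cA^*\subset\cA$ be the set of maximizers of $\langle\cdot,\theta_*\rangle$. Let $H$ be the span of the vectors that belong to $\cA^*$ with positive probability, and $\Pi$ the orthogonal projection onto $H$. Then
\begin{align*}
t\mapsto\left(\eta\sV_{\lfloor t/\eta\rfloor},\ \sqrt\eta\,(\sS_{\lfloor t/\eta\rfloor}-\sV_{\lfloor t/\eta\rfloor}\theta_*)\right)
\end{align*}
converges in distribution to the solution of \eqref{SDE} in $H$ associated with $\cA^*$ and $\Pi h$, extended by zero to $H^\perp$.
\end{theorem}

For $\cA=\{e_1,\dots,e_d\}$, $h=0$ and $t=1$ this is the limit found in \cite{Han}, where finite noise variance suffices and other sampling laws are allowed.

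\section{Proof of Theorem \ref{main}}

We first adapt the limit theorem used in \cite{LL} to a starting point on the boundary of the domain. We then prove an estimate that keeps the process away from this boundary, and finally check the assumptions of the limit theorem.

\subsection{A functional limit theorem with a singular starting point}

In this subsection $\cO$ is any open subset of a Euclidean space, and $x_0$ is a point of its closure. The functions $b$ and $\Gamma$ are bounded and continuous on $\cO$, with values in vectors and in nonnegative definite matrices. They are extended by zero outside $\cO$.

Let $\{x^{(\eta)}_k\}_{k\geq0}$ be adapted sequences with deterministic initial values $x_0^{(\eta)}\to x_0$. Put $X_t^{(\eta)}:=x^{(\eta)}_{\lfloor t/\eta\rfloor}$ and $\Delta_k:=x^{(\eta)}_{k+1}-x^{(\eta)}_k$.

\begin{assumption}\label{as1}
We have $|\E[\Delta_k|\cF_k]|\le C\eta$ and $\E[|\Delta_k|^4|\cF_k]\le C\eta^2$. Moreover, for every $t>0$ and every compact $\cC\subset\cO$, with $k=\lfloor t/\eta\rfloor$,
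\begin{align*}
\left|\frac{\E[\Delta_k|\cF_k]}{\eta}-b(X_t^{(\eta)})\right|+\left\|\frac{\E[\Delta_k\Delta_k^T|\cF_k]}{\eta}-\Gamma(X_t^{(\eta)})\right\|\longrightarrow0
\end{align*}
uniformly on the event $\{X_t^{(\eta)}\in\cC\}$.
\end{assumption}

\begin{assumption}\label{as2}
For all $t,\delta>0$ there is a compact $\cC\subset\cO$ such that $\limsup_{\eta\to0}\PP(X_t^{(\eta)}\notin\cC)\le\delta$.
\end{assumption}

\begin{assumption}\label{as3}
The equation $dX_t=b(X_t)dt+\Gamma(X_t)^{1/2}dB_t$, $X_0=x_0$, has at most one weak solution, in law, that lies in $\cO$ for almost every $t$.
\end{assumption}

\begin{theorem}\label{general}
Under Assumptions \ref{as1}--\ref{as3} such a solution exists, and $X^{(\eta)}$ converges to it in distribution.
\end{theorem}

\begin{proof}
The argument is that of \cite[Chapter 11]{SV}. By the two moment bounds and Burkholder's inequality, the polygonal interpolations $\tilde X^{(\eta)}$ satisfy $\E|\tilde X^{(\eta)}_t-\tilde X^{(\eta)}_s|^4\le C|t-s|^2$ for $|t-s|\le1$. They are therefore tight. They are uniformly close to $X^{(\eta)}$ on $[0,T]$, because $\E\max_{k\le T/\eta}|\Delta_k|^4=O(\eta)$.

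Let $X$ be a limit point. Assumption \ref{as2} gives $\PP(X_t\in\cO)=1$ for every $t>0$. Hence almost every path of $X$ is in $\cO$ for almost every $t$.

For $f\in C_c^\infty$ put $Lf:=\langle b,\nabla f\rangle+\frac12\tr(\Gamma\nabla^2f)$. Taylor's formula gives
\begin{align*}
\E\left[f(x^{(\eta)}_{k+1})-f(x^{(\eta)}_k)\,\middle|\,\cF_k\right]=\eta\left(Lf(x_k^{(\eta)})+\varepsilon_k\right).
\end{align*}
The errors $\varepsilon_k$ are uniformly bounded, and $\E|\varepsilon_{\lfloor t/\eta\rfloor}|\to0$ for each $t>0$ by Assumptions \ref{as1} and \ref{as2}. Thus $f(X^{(\eta)}_t)-\int_0^tLf(X^{(\eta)}_s)ds$ is a martingale up to an error that vanishes in $L^1$.

This functional is bounded, and it is continuous at every continuous path that lies in $\cO$ at almost all times. Therefore $X$ solves the martingale problem for $L$, and so it is a weak solution of the equation. Assumption \ref{as3} identifies its law.
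\end{proof}

\subsection{Escape from the singularity}

We treat two processes together. In this subsection $(V_t,S_t)$ is either the rescaled chain \eqref{rescaled} or an arbitrary solution of \eqref{SDE}. We write $z_t:=\|S_t\|_{V_t^{-1}}$, which for the chain equals $Z_{\lfloor t/\eta\rfloor}$.

Fix $T_0$ and let $0<T\le T_0$. For the chain we take $\eta$ so small that $\eta\le T$, $\eta k_0\le T/2$ and $\eta\sV_0\preceq TI$. Then $V\preceq3TI$ up to round $\lceil T/\eta\rceil$. The constants $c,C$ may depend on $T_0$ and on the model, but not on $T$, $\eta$ or the index $j$ below.

\begin{proposition}\label{escape}
For every $\delta>0$ there is $\varepsilon>0$, independent of $T$ and $\eta$, such that
\begin{align*}
\PP\left(\lambda(V_T)\ge\varepsilon T\ \mbox{ and }\ |S_T|\le\sqrt T/\varepsilon\right)\ge1-3\delta .
\end{align*}
\end{proposition}

We bound the time that the smallest eigenvalue spends at each dyadic level. For $j\ge1$ let
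\begin{gather*}
\ell_j:=2^{-j}T,\qquad \tau_j:=\inf\{t:\lambda(V_t)\ge\ell_j\},\\
I_j:=\{t<T:\ell_j\le\lambda(V_t)<2\ell_j\}.
\end{gather*}
Progress is measured by
\begin{align*}
G_t:=\E_t\left[\|a\|^2_{V_t^{-1}}+\langle a,V_t^{-1}S_t\rangle^2\right].
\end{align*}
For the chain, $\E_t$ averages over the next action given the past. For a solution of \eqref{SDE}, $\E_t=\E_{V_t,S_t}$.

The first lemma says that $G_t$ is large when $\lambda(V_t)$ is small. It is related to the information ratio of \cite{RVR} and to the optimism arguments of \cite{AG} and \cite{AL}.

\begin{lemma}\label{info}
For $t>0$, and $t\ge\eta k_0$ in the case of the chain, we have $G_t\ge w(z_t)/\lambda(V_t)$, where
\begin{align*}
w(z)=\begin{cases}
c\,e^{-Cz^4}&\mbox{in case (a)},\\
c&\mbox{in case (b)},\\
c\,e^{-(z+1)^2/(2\rho^2)}&\mbox{in case (c)}.
\end{cases}
\end{align*}
\end{lemma}

\begin{proof}
We drop the index $t$. In cases (a) and (c) the action is $a=a(\cA,V^{-1/2}x)$, where the density of $x$ is at least a constant times $w(z)$ on a fixed ball $\{|x|\le r\}$. On this ball, the Cauchy--Schwarz inequality gives
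\begin{align}\label{CS}
r\|a\|_{V^{-1}}\ge J_\cA(V^{-1/2}x)_+ .
\end{align}
We have $J_\cA(u)_+^2+J_\cA(-u)_+^2\ge\max_{a\in\cA}\langle a,u\rangle^2$. The expectation of the right-hand side is at least $c|u|^2$, by \ref{H2}, continuity and homogeneity. Since the ball is symmetric,
\begin{align*}
G\ge c\,w(z)\int_{|x|\le r}|V^{-1/2}x|^2dx\ge c\,w(z)/\lambda(V).
\end{align*}

In case (b), continuity and homogeneity give $\E|J_\cA(u)|\ge c|u|$. Let $\theta=V^{-1}S+\rho V^{-1/2}\xi$. Then $\E|\theta|\ge c\lambda(V)^{-1/2}$ and
\begin{align*}
|J_\cA(\theta)|\le|\langle a,V^{-1}S\rangle|+\rho\|a\|_{V^{-1}}|\xi|.
\end{align*}
Taking expectations yields $c\lambda(V)^{-1/2}\le(1+\rho\sqrt d)\sqrt G$.
\end{proof}

The next two lemmas use neither \ref{H2} nor the rule by which actions are chosen. The first rests on a least squares recursion familiar from \cite{LW}.

\begin{lemma}\label{energy}
For every $j\ge1$ we have $\E\int_{\tau_j\wedge T}^TG_t\,dt\le Cj$.
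\end{lemma}

\begin{proof}
Consider the chain first. Let $W_k=\sV_k+\alpha I$ with $\alpha\ge0$, and put
\begin{align*}
u_k:=\|a_{k+1}\|^2_{W_k^{-1}},\qquad \mu_k:=\langle a_{k+1},W_k^{-1}\sS_k\rangle,\qquad Q_k:=\|\sS_k\|^2_{W_k^{-1}}.
\end{align*}
The Sherman--Morrison formula gives
\begin{align*}
Q_{k+1}-Q_k=\frac{u_ky_{k+1}^2+2\mu_ky_{k+1}-\mu_k^2}{1+u_k}.
\end{align*}
We use \ref{H1}, the bound $2\mu_k\bar y_{k+1}\le\mu_k^2/2+2\bar y_{k+1}^2$, and $u_k\le1/\lambda_0$. We also use
\begin{align*}
c\,u_k\le\log(1+u_k)=\log\det W_{k+1}-\log\det W_k.
\end{align*}
Together these give
\begin{align}\label{drift}
\E\left[Q_{k+1}-Q_k+c(u_k+\mu_k^2)\,\middle|\,\cF_k\right]\le C\,\E\left[\log\frac{\det W_{k+1}}{\det W_k}\,\middle|\,\cF_k\right]+C\eta .
\end{align}

Let $n=\lceil T/\eta\rceil$. First take $\alpha=\ell_j/\eta$, and sum \eqref{drift} up to the stopping round $(\tau_j/\eta)\wedge n$. The eigenvalues of $\eta W_k$ lie in $[\ell_j,4T]$, so the log-determinant increases by at most $Cj$. Also $Q_0\le Z_0^2$. At time $\tau_j$ we have $W\preceq2\sV$. Hence
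\begin{align*}
\E\left[z_{\tau_j}^2;\ \tau_j<T\right]\le Cj.
\end{align*}
Next take $\alpha=0$, and sum \eqref{drift} from round $\tau_j/\eta$ to round $n-1$ on the event $\{\tau_j<T\}$. Now $\E[u_k+\mu_k^2|\cF_k]=\eta G_{k\eta}$, and the log-determinant again increases by at most $Cj$. This proves the claim.

For a solution of \eqref{SDE}, let $W_t=V_t+\alpha I$ and $m_t=W_t^{-1}S_t$. It\^o's formula gives
\begin{align*}
d\|S_t\|^2_{W_t^{-1}}=\left(\tr(W_t^{-1}\Sigma)+2m_t^TAh-m_t^TAm_t\right)dt+2m_t^T\Sigma^{1/2}dB_t.
\end{align*}
We have $\Sigma\preceq R^2A$, $\tr(W_t^{-1}A)=\frac{d}{dt}\log\det W_t$ and $2m^TAh\le\frac12m^TAm+2|h|^2$. This is the analogue of \eqref{drift}. The same two steps apply, with $\alpha=\ell_j$ before $\tau_j$ and $\alpha=0$ afterwards. In both steps $|m_t|\le|S_t|/\ell_j$, so the stochastic integral is a martingale.
\end{proof}

\begin{lemma}\label{zbound}
Let $0<\delta,\gamma<1$. Each of the following statements holds with probability at least $1-\delta$.
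\begin{enumerate}
\item For all $j\geq1$ and $t\in I_j$,
\begin{align*}
z_t\le R\sqrt{(1+\gamma)(d-1)j\log2}+C_{\delta,\gamma}\sqrt{\log(1+j)}.
\end{align*}
\item Provided $\cA$ is contained in a fixed finite set: for all $j\geq1$ and all $t\le T$ with $\lambda(V_t)\ge\ell_j$, we have $z_t^2\le C_\delta\log(1+j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S_t=S_0+D_t+M_t$, where $D$ is the drift and $M$ the martingale part. We have $\|S_0\|_{V_t^{-1}}\le C$. For the chain, the Cauchy--Schwarz inequality gives $\|D_t\|^2_{V_t^{-1}}\le\sum_{k\le T/\eta}\bar y_k^2\le C$. For a solution, $D_t=V_th$ and the same bound holds. It remains to estimate $\|M_t\|_{V_t^{-1}}$.

For the first statement we use the method of mixtures \cite{dlP}, \cite{APS}. For each $u\in\R^d$, the process $\exp(\langle u,M_t\rangle-R^2\|u\|^2_{V_t}/2)$ is a supermartingale with initial value at most $1$. Integrate it against $N(0,(R^2\gamma\ell_j)^{-1}I)$ and apply the maximal inequality. With probability at least $1-\delta/(2j^2)$, for all $t$,
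\begin{align*}
\|M_t\|^2_{(V_t+\gamma\ell_jI)^{-1}}\le R^2\log\det\left(I+\frac{V_t}{\gamma\ell_j}\right)+2R^2\log\frac{2j^2}{\delta}.
\end{align*}
For $t\in I_j$ we have $V_t+\gamma\ell_jI\preceq(1+\gamma)V_t$. One eigenvalue of $V_t$ is below $2\ell_j$ and the others are at most $3T$. So the log-determinant is at most $(d-1)j\log2+C_\gamma$. A union bound over $j$ concludes.

For the second statement let $F$ be the number of possible actions. Decompose
\begin{align*}
M_t=\sum_a aM^a_t,\qquad V_t-V_0=\sum_aN^a_t\,aa^T.
\end{align*}
For the chain, $N^a$ is $\eta$ times the number of pulls of $a$, and $M^a$ is $\sqrt\eta$ times the sum of the corresponding centred rewards. For a solution, let $p_a$ be the probability of choosing $a$ under $\E_{V,S}$. We take $N^a=\int p_a\,dt$ and $M^a=\int\sigma(a)\sqrt{p_a}\,dB^a$. The Brownian motions $B^a$ exist on an extension of the probability space, because $\Sigma=\sum_a\sigma^2(a)p_a\,aa^T$.

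In both cases $\exp(uM^a_t-R^2u^2N^a_t/2)$ is a supermartingale for each real $u$. Therefore, for $x,L>0$,
\begin{align*}
\PP\left(\exists t:\ N^a_t\le x,\ (M^a_t)^2\ge Lx\right)\le2e^{-L/(2R^2)}.
\end{align*}
Apply this with $x=2^i\ell_j$ for $0\le i\le j$, and with $L=L_j:=2R^2\log(4F(j+1)j^2/\delta)$. With probability at least $1-\delta$,
\begin{align*}
(M^a_t)^2\le2L_j(N^a_t+\ell_j)\qquad\mbox{for all $a$, $j$ and $t\le T$}.
\end{align*}
If $\lambda(V_t)\ge\ell_j$, then $\sum_a(N^a_t+\ell_j)aa^T\preceq(1+F)V_t$. The Cauchy--Schwarz inequality then gives $\langle u,M_t\rangle^2\le2F(1+F)L_j\|u\|^2_{V_t}$ for all $u$. This is the required bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{escape}]
There are $\beta<1$, $c_\delta>0$ and an event $\Omega_\delta$ of probability at least $1-\delta$ on which
\begin{align*}
w(z_t)\ge c_\delta2^{-\beta j}\qquad\mbox{for all $j\geq1$ and $t\in I_j$}.
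\end{align*}
In case (b) this is trivial. In case (a) it follows from the second part of Lemma \ref{zbound}. In case (c) it follows from the first part, once $\gamma$ and $\beta$ are chosen so that $(1+\gamma)(d-1)R^2/(2\rho^2)<\beta<1$.

Let $D_j$ be the length of $I_j\cap[T/2,T[$. On $\Omega_\delta$, Lemma \ref{info} gives
\begin{align*}
D_j\,\frac{c_\delta2^{-\beta j}}{2\ell_j}\le\int_{\tau_j\wedge T}^TG_t\,dt.
\end{align*}
Hence, by Lemma \ref{energy}, $\E[D_j;\Omega_\delta]\le C_\delta\,Tj\,2^{-(1-\beta)j}$.

The function $t\mapsto\lambda(V_t)$ is nondecreasing, and positive for $t>0$. If $\lambda(V_T)<\ell_i$, it follows that $\sum_{j>i}D_j=T/2$. Markov's inequality gives
\begin{align*}
\PP(\lambda(V_T)<2^{-i}T)\le\delta+2C_\delta\sum_{j>i}j\,2^{-(1-\beta)j},
\end{align*}
which is at most $2\delta$ for a large enough $i$. Finally, \ref{H1} and \ref{H3} give $\E|S_T|^2\le CT$, and Chebyshev's inequality completes the proof.
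\end{proof}

\subsection{Verification of the assumptions}

We start with the regularity of the coefficients. The function $A(V,S)$ is the convolution of the bounded function $\bar A$ with the density of $N(0,\rho^2V^{-1})$, evaluated at $V^{-1}S$. It is therefore smooth on $\cO$ and real analytic in $S$. The same holds for $\Sigma$.

Both matrices are positive definite. Indeed, suppose that $u^TAu=0$. Then, almost surely, $\langle a(\cA,\theta),u\rangle=0$ for almost every $\theta$. Since $a(\cA,\cdot)=\nabla J_\cA$ almost everywhere, the Lipschitz function $J_\cA$ is constant in the direction $u$. Thus $J_\cA(\pm u)=0$, and \ref{H2} forces $u=0$. In particular $\Sigma^{1/2}$ is smooth and invertible.

We apply Theorem \ref{general} with $x_0=(0,0)$, $b=(A,Ah)$ and $\Gamma=\mathrm{diag}(0,\Sigma)$. Since $V$ is nondecreasing, a path that is in $\cO$ for almost every $t$ is in $\cO$ for every $t>0$.

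\begin{itemize}
\item \emph{Verification of Assumption \ref{as1}}: the increment is
\begin{align*}
\Delta_k=\left(\eta\,a_{k+1}a_{k+1}^T,\ \sqrt\eta\,a_{k+1}y_{k+1}\right).
\end{align*}
The two moment bounds follow from \ref{H1}. On compact subsets of $\cO$, condition \ref{R2} shows that the conditional law of $(\cA_{k+1},a_{k+1})$ is within $o(1)$ in total variation of its law under $\E_{V,S}$. By \ref{H1}, the conditional mean of $\Delta_k/\eta$ is then $(A,Ah)+o(1)$, and that of $a_{k+1}a_{k+1}^Ty_{k+1}^2$ is $\Sigma+o(1)$. The other blocks of $\E[\Delta_k\Delta_k^T|\cF_k]/\eta$ are $O(\sqrt\eta)$.

\item \emph{Verification of Assumption \ref{as2}}: this is Proposition \ref{escape} for the chain, together with $V_t\preceq3tI$.

\item \emph{Verification of Assumption \ref{as3}}: we argue in five steps.
\end{itemize}

\emph{Step 1: reduction to $h=0$.} Put $g:=\Sigma^{-1/2}Ah$. Since $\Sigma\succeq\sigma_-^2A$, we have $|g|\le|h|/\sigma_-$. On a bounded time interval, Girsanov's theorem turns any solution into a solution with $h=0$. The original measure is recovered through the density
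\begin{align*}
\exp\left(\int\langle\Sigma^{-1}Ah,dS_t\rangle-\frac12\int|g|^2dt\right),
\end{align*}
which is a functional of the path $(V,S)$. It therefore suffices to prove uniqueness for $h=0$ on bounded intervals.

\emph{Step 2: logarithmic time.} Let $v_\tau:=e^{-\tau}V_{e^\tau}$ and $s_\tau:=e^{-\tau/2}S_{e^\tau}$. By \eqref{scaling}, on every half-line to the right of a finite $\tau$ and for a suitable Brownian motion $\tilde B$,
\begin{align}\label{logtime}
dv_\tau=(A(v_\tau,s_\tau)-v_\tau)\,d\tau,\qquad ds_\tau=-\tfrac12s_\tau\,d\tau+\Sigma(v_\tau,s_\tau)^{1/2}d\tilde B_\tau .
\end{align}
Let $\cV$ be the affine hull of the range of $A$. Since $V_t/t$ is an average of values of $A$, the process lives in
\begin{align*}
\cM:=\{(v,s):v\in\cV,\ v\succ0,\ s\in\R^d\}.
\end{align*}
This is an open subset of the affine space $\cV\times\R^d$, and \eqref{logtime} has smooth coefficients tangent to it. Solutions started in $\cM$ never leave it, because $v_\tau\succeq e^{-\tau}v_0$ and $A,\Sigma$ are bounded. Hence \eqref{logtime} defines a Markov semigroup $P_\tau$ on $\cM$.

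We use two classical facts. Consider a non-explosive Stratonovich equation $dx=Y_0\,d\tau+\sum_iY_i\circ d\tilde B^i$ with smooth vector fields on an open set $\cM$.
\begin{itemize}
\item \emph{H\"ormander's theorem} \cite{Hormander}, \cite{IK}. Suppose that $Y_1,\dots,Y_d$ and their iterated brackets with $Y_0,Y_1,\dots,Y_d$ span the tangent space at every point. Then, for $\tau>0$, $P_\tau(x,\cdot)$ has a density $p_\tau(x,y)$ that is smooth in $(x,y)$.
\item \emph{The support theorem} \cite{SVsupp}. Suppose that a path $x(\cdot)$ in $\cM$ solves $\dot x=Y_0(x)+\sum_ig_iY_i(x)$ on $[0,\tau]$ for smooth controls $g_i$. Then $P_\tau(x(0),U)>0$ for every neighbourhood $U$ of $x(\tau)$.
\end{itemize}

\emph{Step 3: the bracket condition.} For \eqref{logtime}, the fields $Y_1,\dots,Y_d$ are the columns of $\Sigma^{1/2}$ acting in the $s$ variables. The $v$-component of $Y_0$ is $A-v$.

Consider the module over $C^\infty(\cM)$ generated by $Y_1,\dots,Y_d$ and their iterated brackets. It contains each $\partial_{s_i}$, since $\Sigma^{1/2}$ is invertible. By the Leibniz rule it is stable under brackets with $Y_0$ and with each $\partial_{s_i}$. It therefore contains $\partial_s^\alpha Y_0$ for every multi-index $\alpha\ne0$. The $v$-component of this field is $\partial_s^\alpha A$.

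Suppose that a linear form $\Lambda$ annihilates all of these matrices at a point $(v,s)$. By analyticity, $\Lambda(A(v,\cdot))$ is constant. Convolution with a Gaussian density is injective on bounded functions, so $\Lambda(\bar A)$ is constant almost everywhere. Then $\Lambda$ is constant on $\cV$. Hence the matrices $\partial_s^\alpha A(v,s)$ span the direction of $\cV$, and H\"ormander's condition holds.

\emph{Step 4: minorization on compact sets.} We show that for every compact $\cC\subset\cM$ there are $\bar\tau,\gamma>0$ and a probability measure $\varpi$ such that
\begin{align}\label{doeblin}
P_{\bar\tau}(x,\cdot)\ge\gamma\,\varpi\qquad\mbox{for all }x\in\cC .
\end{align}
The idea is that a very large posterior mean dictates the action, whatever the covariance. Let $u$ be a Lebesgue point of $\bar A$. By homogeneity,
\begin{align}\label{lebesgue}
A(v,Nvu)=\E\,\bar A\left(u+N^{-1}\rho v^{-1/2}\xi\right)\longrightarrow\bar A(u)\qquad\mbox{as }N\to\infty.
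\end{align}
The convergence is uniform for $v$ in compact sets of positive definite matrices. In particular $\bar A(u)\in\cV$.

We have $\E\bar A(\rho\xi)=A(I,0)\succ0$. By the law of large numbers, there are Lebesgue points $u_1,\dots,u_q$ such that
\begin{align*}
v_*:=\frac1q\sum_{i=1}^q\bar A(u_i)\succ0.
\end{align*}
Put $x_*:=(v_*,0)\in\cM$. Since $p_1$ is continuous, there are an open neighbourhood $U$ of $x_*$ and a nonempty bounded open set $U'$ such that $p_1\ge c>0$ on $U\times U'$. Choose $\tau_0$ so large that
\begin{align}\label{target}
\left(e^{-\tau_0}v_0+(1-e^{-\tau_0})v_*,\ 0\right)\in U\qquad\mbox{for all }(v_0,s_0)\in\cC .
\end{align}

Fix $x=(v_0,s_0)\in\cC$. Let $m(\cdot)$ be any smooth path with $m(0)=v_0^{-1}s_0$ and $m(\tau_0)=0$. Solve $\dot v=A(v,vm)-v$ from $v_0$, and set $s:=vm$. Since $\Sigma^{1/2}$ is invertible, $(v,s)$ is a controlled path in the sense of the support theorem. Whatever $m$ is, $v$ stays in a fixed compact set of positive definite matrices, and
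\begin{align*}
v(\tau_0)=e^{-\tau_0}v_0+\int_0^{\tau_0}e^{\tau-\tau_0}A(v,vm)\,d\tau .
\end{align*}
Cut $[0,\tau_0]$ into short intervals of equal length. Let $m$ take the values $Nu_1,\dots,Nu_q$ cyclically on them, except on a set of small measure where it is smoothed and joined to its endpoints. By \eqref{lebesgue} and the boundedness of $A$, the point $(v(\tau_0),0)$ can be brought as close as we wish to the point in \eqref{target}. Thus $P_{\tau_0}(x,U)>0$.

By Fatou's lemma, $x\mapsto P_{\tau_0}(x,U)=\int_Up_{\tau_0}(x,y)dy$ is lower semicontinuous. It is therefore bounded below by a positive constant on $\cC$. This proves \eqref{doeblin}, with $\bar\tau=\tau_0+1$ and $\varpi$ uniform on $U'$.

\emph{Step 5: loss of memory.} Take two solutions of \eqref{SDE} with $h=0$. Let $\mu_\tau$ and $\mu'_\tau$ be the laws of $(v_\tau,s_\tau)$ under each of them. Both families evolve by the semigroup $P$. Hence their total variation distance $d_\tau\in[0,1]$ is nonincreasing, and it has a limit $d_{-\infty}$ as $\tau\to-\infty$.

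Fix $\delta>0$. Proposition \ref{escape} applies to \emph{every} solution, uniformly in small $T$, and $v_\tau\preceq I$. It therefore provides one compact $\cC\subset\cM$ such that $\mu_\tau(\cC)\ge1-\delta$ and $\mu'_\tau(\cC)\ge1-\delta$ for all sufficiently negative $\tau$.

The positive and negative parts of $\mu_\tau-\mu'_\tau$ have mass $d_\tau$ and are dominated by $\mu_\tau$ and $\mu'_\tau$ respectively. Each of them therefore gives mass at least $d_\tau-\delta$ to $\cC$. By \eqref{doeblin},
\begin{align*}
d_{\tau+\bar\tau}\le d_\tau-\gamma(d_\tau-\delta).
\end{align*}
Letting $\tau\to-\infty$ gives $d_{-\infty}\le\delta$. Since $\delta$ is arbitrary, $\mu_\tau=\mu'_\tau$ for all $\tau$.

The equation is well posed from any positive time on. So the two solutions have the same law after each $t>0$, and by continuity they have the same law. This verifies Assumption \ref{as3}, and Theorem \ref{general} now yields Theorem \ref{main}. \qed

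\section{Proofs of the remaining results}

\subsection{Proof of Proposition \ref{exact}}

Condition \ref{H1} is immediate for Bernoulli rewards. In the second model it follows from $\psi'(0)=0$ and $\psi''(0)=\sigma^2$, with $R^2=\sup\psi''$. For \ref{R2} it suffices to consider sequences of histories along which $\lambda(\sV_k)\to\infty$ and $\sV_k^{-1/2}\sS_k$ converges to some $\zeta\in\R^d$.

\begin{itemize}
\item \emph{Beta--Bernoulli.} For priors $\mathrm{Beta}(\alpha_i,\alpha_i')$ take $\sV_0=\mathrm{diag}(\alpha_i+\alpha_i')$ and $(\sS_0)_i=\alpha_i-p(\alpha_i+\alpha_i')$. The posterior of arm $i$ is $\mathrm{Beta}(\nu q,\nu(1-q))$, where
\begin{align*}
\nu=(\sV_k)_{ii},\qquad q=p+(\sS_k)_i/\nu,\qquad\mbox{so that}\quad \nu(q-p)^2\le Z_k^2.
\end{align*}
By Stirling's formula, the $i$-th coordinate of $\sV_k^{1/2}\theta_k$ has density
\begin{align*}
x\mapsto\chi\,\sqrt{\frac{q(1-q)}{2\pi}}\ \frac{e^{-\nu\,\mathrm{kl}(q,u)}}{u(1-u)},\qquad u=p+\frac{x}{\sqrt\nu}\in\,]0,1[.
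\end{align*}
Here $\mathrm{kl}$ is the Bernoulli relative entropy. The factor $\chi$ is bounded below, and it tends to $1$ when $\nu q$ and $\nu(1-q)$ both diverge. Scheff\'e's lemma gives \ref{R2}.

For $|x|\le r$ with $r$ small, $u$ stays away from $0$ and $1$, and
\begin{align*}
\nu\,\mathrm{kl}(q,u)\le\frac{\nu(q-u)^2}{u(1-u)}\le C(1+Z_k^2).
\end{align*}
We always have $q(1-q)\ge c/\nu$. Moreover, either $|q-p|\le\min(p,1-p)/2$ or $\nu\le CZ_k^2$. In both cases $q(1-q)\ge c/(1+Z_k^2)$. Multiplying over the arms gives \ref{R1}.

\item \emph{Generalized linear models.} Take $\sV_0=I$ and $\sS_0=0$. In the variable $x=\sV_k^{1/2}\vartheta$, the posterior density is proportional to
\begin{align*}
f(x):=\pi(\vartheta)\exp\Big(\langle x,\sV_k^{-1/2}\sS_k\rangle-\sum_{i\le k}\psi(\langle a_i,\vartheta\rangle)\Big),
\end{align*}
and $\sum_{i\le k}\langle a_i,\vartheta\rangle^2=|x|^2-|\vartheta|^2$. Convexity and the bound on $\psi''$ give
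\begin{align*}
c\,\frac{u^2}{1+|u|}\le\psi(u)\le Cu^2.
\end{align*}
By the weighted inequality of arithmetic and geometric means, $|x|^2/(1+|\vartheta|)+(1+|\vartheta|)^2\ge|x|^{4/3}$. Together with the bound on $\pi$, this yields
\begin{align}\label{dom}
f(x)\le C\exp\left(Z_k|x|-c|x|^{4/3}\right).
\end{align}
Young's inequality then gives $\int f\le e^{C(1+Z_k^4)}$. For $|x|\le r$ with $r$ small we have $|\vartheta|\le r$, and so $f(x)\ge ce^{-rZ_k}$. This proves \ref{R1}.

Along the sequences described above, $f(x)\to\pi(0)\exp(\langle x,\zeta\rangle-\sigma^2|x|^2/2)$. By \eqref{dom} the convergence also holds in $L^1$. Hence the law of $\sigma^2x$ tends to $N(\zeta,\sigma^2I)$ in total variation, which is \ref{R2}. \qed
\end{itemize}

\subsection{Proof of Corollary \ref{cor}}

For the first item, replacing each summand by its conditional mean changes the average by $O(n^{-1/2})$ in $L^2$. By \ref{R2} and Assumption \ref{as2}, at each $t>0$ this conditional mean differs from $\E_{X^{(\eta)}_t}[\varphi(\cA,a)]$ by $o(1)$ in $L^1$. The map $(V,S)\mapsto\E_{V,S}[\varphi(\cA,a)]$ is bounded and continuous on $\cO$, so Theorem \ref{main} gives the claim. The regret corresponds to $\varphi(\cA,a)=J_\cA(h)-\langle a,h\rangle$.

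For the second item, $\cV$ is a single point exactly when $\bar A$ is constant almost everywhere, by injectivity of Gaussian convolution. When $h=0$, the law of $(V_1,S_1)$ is $\mu_{-1}P_1$, which has a density on $\cM$ by Step 3. Step 1 transfers absolute continuity to every $h$.

For the third item, fix $c>0$. Theorem \ref{general} with $x_0=(cI,0)$ shows that the solution started at this point is the limit of the Gaussian chain with $\sV_0=cI/\eta$ and $\sS_0=0$. Here Assumptions \ref{as2} and \ref{as3} are immediate, because $V\succeq cI$ and the coefficients are locally Lipschitz. Choose $\eta(c)\le c$ so that the two laws are within Prokhorov distance $c$. As $c\downarrow0$ these chains satisfy \ref{H3}, and Theorem \ref{main} applies to them. \qed

\subsection{Proof of Theorem \ref{local}}

We subtract $\theta_*$ from the samples, $\langle a_k,\theta_*\rangle$ from the rewards and $\sV_k\theta_*$ from $\sS_k$, and keep the same notation. Then \eqref{update}, \eqref{gauss}, \ref{H1} and \ref{H3} hold, but the action is now $a_{k+1}=a(\cA_{k+1},\theta_*+\theta_k)$.

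Fix a horizon $T$ and put $n=\lceil T/\eta\rceil$. We write $n^{o(1)}$ for a quantity which, for every $\varepsilon>0$, is at most $n^\varepsilon$ with probability tending to one, uniformly in $k\le n$. Put
\begin{align*}
a^*_{k+1}:=a(\cA^*_{k+1},\theta_k),\qquad \omega_k:=\tr(\Pi\sV_k^{-1}\Pi).
\end{align*}
There are only finitely many possible action sets. So there is $\Delta>0$ such that, by maximality of $a_{k+1}$,
\begin{align}\label{gap}
\langle a_{k+1},\theta_k\rangle\ge\langle a^*_{k+1},\theta_k\rangle+\Delta\,\mathbf 1_{\{a_{k+1}\notin\cA^*_{k+1}\}}.
\end{align}

\emph{Actions outside $\cA^*$ are rare.} We have $\lambda(\sV_k)\ge\lambda_0$. The second part of Lemma \ref{zbound}, with $j$ of order $\log n$, therefore gives $\max_{k\le n}Z_k^2=O(\log\log n)$ in probability.

By \eqref{gap}, inequality \eqref{CS} holds with $J_{\cA^*}$ in place of $J_\cA$. Also $\E\max_{a\in\cA^*}\langle a,u\rangle^2\ge c|\Pi u|^2$. The proof of Lemma \ref{info} then yields
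\begin{align*}
\E\left[\|a_{k+1}\|^2_{\sV_k^{-1}}\,\middle|\,\cF_k\right]\ge c\,e^{-(Z_k+1)^2/(2\rho^2)}\,\omega_k .
\end{align*}
On the other hand,
\begin{align*}
\sum_{k<n}\|a_{k+1}\|^2_{\sV_k^{-1}}\le C\log\frac{\det\sV_n}{\det\sV_0}\le C\log n.
\end{align*}
By Markov's inequality, $\sum_{k<n}\omega_k\le n^{o(1)}$. Since $\omega_k$ is nonincreasing, $\omega_k\le n^{o(1)}/k$.

If $a_{k+1}\notin\cA^*_{k+1}$, then \eqref{gap} gives
\begin{align*}
\Delta^2\le2\|\theta_k\|^2_{\sV_k}\left(\|a_{k+1}\|^2_{\sV_k^{-1}}+\omega_k\right),
\end{align*}
and $\|\theta_k\|_{\sV_k}\le n^{o(1)}$. Summing over $k$ shows that there are at most $n^{o(1)}$ such rounds. In all other rounds $a_{k+1}=a^*_{k+1}$ almost surely. If $H=\{0\}$, the proof is complete.

\emph{Comparison with a run on $\cA^*$.} Consider the run in $H$ that always plays $a^*_{k+1}$. It uses the actual reward when $a_{k+1}=a^*_{k+1}$, and a fresh reward for $a^*_{k+1}$ otherwise. Let $(\sV^*_k,\sS^*_k)$ be its statistics, started at $(\Pi,0)$. This run satisfies \ref{H1}--\ref{H3} in $H$.

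All rewards are at most $n^{o(1)}$ in absolute value. Hence $(\sV_k,\sS_k)$ and $(\sV_k^*,\sS_k^*)$ differ by at most $n^{o(1)}$, and it suffices to prove convergence for the comparison run.

Its sampler is $\Pi\theta_k\sim N(\hat V^{-1}\hat S,\rho^2\hat V^{-1})$. In blocks with respect to $H\oplus H^\perp$,
\begin{align*}
\hat V=\sV_{HH}-\sV_{H\perp}\sV_{\perp\perp}^{-1}\sV_{\perp H},\qquad \hat S=\sS_H-\sV_{H\perp}\sV_{\perp\perp}^{-1}\sS_\perp .
\end{align*}
We have $\|\sV_{\perp\perp}^{-1}\|\le1/\lambda_0$ and $\lambda(\hat V)\ge1/\omega_k$. So, with probability tending to one, for all $\sqrt n\le k<n$,
\begin{align}\label{close}
\|\hat V-\sV^*_k\|+|\hat S-\sS^*_k|\le n^{1/10},\qquad \lambda(\sV_k^*)\ge n^{2/5}.
\end{align}
Let $Z_k^*:=\|\sS_k^*\|_{(\sV_k^*)^{-1}}$. Under \eqref{close}, the vector $(\sV_k^*)^{1/2}\Pi\theta_k$ is Gaussian with covariance $\rho^2(I+O(n^{-3/10}))$ and mean
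\begin{align*}
(\sV_k^*)^{-1/2}\sS_k^*+O\left(n^{-1/10}(1+Z_k^*)\right).
\end{align*}
Thus \ref{R1} and \ref{R2} hold in these rounds.

Finally, switch the comparison run to its own Gaussian sampler at the first round $k\geq\sqrt n$ at which \eqref{close} fails, or at round $n$ if there is none. With probability tending to one, this changes nothing before round $n$. The modified run is regular from round $k_0=\lceil\sqrt n\,\rceil$ on, and case (a) of Theorem \ref{main} applies to it. \qed

\end{document}
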